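\documentclass[11pt, leqno]{article}

\title{A short proof of the characterization of\\
diagonally dominant H-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{df}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Mora\v{c}a proved in 2015 that a diagonally dominant matrix is an H-matrix
exactly when it satisfies the chain condition of Shivakumar and Chew or,
equivalently, the condition of Farid. We give a short proof that uses only
the definitions. Both conditions say that the indices can be given positive
heights so that every row which is not strictly dominant has a nonzero entry
in a column of smaller height. Any positive vector that scales the matrix to
a strictly diagonally dominant one is such a system of heights. Conversely,
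heights $h_i$ give the scaling vector $x_i=1-\lambda^{-h_i}$ for all large
$\lambda$.
\end{abstract}

\section{Introduction and notation}

For a matrix $A=[a_{ij}]\in\mathbb{C}^{n\times n}$, $n\geq 1$, we write
$$N:=\{1,2,\ldots,n\},\qquad
\overline{S}:=N\setminus S\ \mbox{ for }S\subseteq N,$$
$$r_i(A):=\sum_{j\neq i}|a_{ij}|,\qquad
T(A):=\Big\{i\in N\;\Big|\;|a_{ii}|\leq r_i(A)\Big\}.$$
The matrix $A$ is DD (diagonally dominant) if $|a_{ii}|\geq r_i(A)$ in every
row, and SDD (strictly diagonally dominant) if all these inequalities are
strict. For a DD matrix, $T(A)$ is thus the set of rows with
$|a_{ii}|=r_i(A)$. The directed graph $G(A)$ has vertex set $N$, and an arc
$i\to j$ whenever $a_{ij}\neq 0$.

We call $A$ an {\em H-matrix} if $AD$ is SDD for some positive diagonal
matrix $D=\mbox{diag}(x_1,\ldots,x_n)$, that is, if some vector $x>0$
satisfies
\begin{equation}\label{scal}
|a_{ii}|x_i-\sum_{j\neq i}|a_{ij}|x_j>0\quad\mbox{for all }i\in N.
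\end{equation}
Such an $x$ is a {\em scaling vector} for $A$. This is the standard form of
the definition that is also used in the proofs of
\cite{mor}.\footnote{The other usual definition asks that the comparison
matrix $M$, with entries $|a_{ii}|$ on the diagonal and $-|a_{ij}|$ off it,
have a nonnegative inverse. The two agree for every $A$. Indeed,
(\ref{scal}) says that $Mx>0$. If $M^{-1}\geq 0$, take
$x=M^{-1}(1,\ldots,1)^T$. If $x>0$ and $Mx>0$, then $MD=E(I-B)$ with $E$
positive diagonal, $B\geq 0$ and $\|B\|_\infty<1$, so
$M^{-1}=D(I+B+B^2+\cdots)E^{-1}\geq 0$.}

\vspace{0.2cm}

Two conditions on the nonzero entries of a DD matrix are known to make it
nonsingular. The first was given by Shivakumar and Chew in 1974
(\cite{shiv}). For matrices with a positive diagonal and nonpositive
off-diagonal entries it goes back to Bramble and Hubbard in 1964
(\cite{bram}).

\begin{df}
The matrix $A$ satisfies the chain condition if from every $i\in T(A)$ there
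is a path in $G(A)$ to some index in $\overline{T(A)}$. In particular, the
condition holds when $T(A)=\emptyset$.
\end{df}

The second was given by Farid in 1995 (\cite{far}). We state it as in
\cite{mor}.

\begin{df}\label{inter}
A proper subset $S$ of $N$ with $s$ elements is interwoven for $A$ if
$s\leq 1$, or if there are distinct $p_1,\ldots,p_{s-1}\in S$ and indices
$q_1,\ldots,q_{s-1}$ such that
\begin{equation}\label{pq}
a_{p_kq_k}\neq 0\quad\mbox{and}\quad
q_k\in\overline{S}\cup\{p_1,\ldots,p_{k-1}\}
\end{equation}
for $k=1,\ldots,s-1$. The matrix $A$ satisfies Farid's condition if its
diagonal entries are nonzero and $T(A)$ is interwoven for $A$.
\end{df}

In 2015, Mora\v{c}a (\cite[Theorem 8]{mor}) showed that each of these
conditions characterizes the H-matrices among DD matrices. His proof of
necessity recursively applies a simplified form of a criterion of Huang
(\cite{hua}), which he obtains from Taussky's theorem on irreducible matrices
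and the Frobenius normal form. For sufficiency he refers to Farid's theorem.

The simplest earlier proof known to us is that of Azimzadeh and Forsyth
(\cite[Lemma 3.2 and Theorem 3.5]{af}). They treat the chain condition for
M-matrices, and their theorem can be applied to the comparison matrix of $A$.
For sufficiency, they prove nonsingularity by following the largest entries
of a null vector along a chain, and then quote a characterization of
M-matrices. For necessity, they pass to a block triangular form, apply the
nonsingularity result to one block, and solve a linear system to build a null
vector. Azimzadeh (\cite{az}) later gave a proof through powers of
substochastic matrices.

The proof below works with the inequalities (\ref{scal}) alone. It involves
no nonsingularity theorem, no M-matrix theory, no block decomposition and no
linear system. After a lemma that only restates the two conditions, each
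direction is read off from one displayed formula.

Its ingredients have precedents. Necessity is a form of the discrete minimum
principle. Ordering the rows so that dominance passes from earlier rows to
later ones is the idea behind Farid's condition and behind the semistrict
diagonal dominance of Beauwens (\cite{beau}; see also Varga \cite{varg}).
Weights of the form $1-\eta^{2k}$, with $k$ numbering successive layers of
states, were used by Tseng (\cite{tse}) to obtain a weighted maximum norm
contraction for Markov decision problems. (We cite \cite{varg} and \cite{tse}
from memory; no proof here depends on them.) Our weights are of the same
kind. What we contribute is the arrangement: once arbitrary positive real
heights are allowed in place of layers, a scaling vector is itself a system
of heights, and one condition serves for both directions.

\section{Characterization of diagonally dominant H-matrices by heights}

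\begin{df}
A vector $h\in\mathbb{R}^n$, $h>0$, is a height vector for $A$ if every
$i\in T(A)$ has a lower neighbour, that is, an index $j$ with
$a_{ij}\neq 0$ and $h_j<h_i$.
\end{df}

We begin by checking that both conditions of Section 1 express the existence
of a height vector.

\begin{lm}\label{graph}
For a DD matrix $A$, the following are equivalent:
\begin{enumerate}
\item $A$ satisfies the chain condition,
\item $A$ has a height vector,
\item $A$ satisfies Farid's condition.
\end{enumerate}
\end{lm}
{\em Proof.} Put $T=T(A)$ and $t=|T|$.

$1\Rightarrow 2$. Let $h_i$ be one plus the length of a shortest path from
$i$ to $\overline{T}$, so that $h_i=1$ on $\overline{T}$. For $i\in T$, the
next vertex on such a path is a lower neighbour.

$2\Rightarrow 3$. An index of least height is not in $T$, so $T\neq N$. Each
row is strictly dominant or has a nonzero off-diagonal entry, so the diagonal
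of the DD matrix $A$ has no zeros. List $T$ as $p_1,\ldots,p_t$ in order of
nondecreasing height, and let $q_k$ be a lower neighbour of $p_k$. Then
(\ref{pq}) holds with $S=T$.

$3\Rightarrow 1$. We may assume $t\geq 1$. Take $p_k,q_k$, $k<t$, from
Definition \ref{inter}, and let $p_t$ be the remaining element of $T$. Since
$r_{p_t}(A)=|a_{p_tp_t}|>0$, there is $q_t\neq p_t$ with $a_{p_tq_t}\neq 0$,
so (\ref{pq}) holds for $k=t$ too. Each arc $p_k\to q_k$ either leaves $T$ or
leads to some $p_l$ with $l<k$. Following these arcs from any index of $T$,
we therefore reach $\overline{T}$. $\Box$

\vspace{0.3cm}

We can now prove Mora\v{c}a's theorem.

\begin{theor}\label{main}
Let $A=[a_{ij}]\in\mathbb{C}^{n\times n}$ be a DD matrix. Then $A$ is an
H-matrix if and only if it satisfies the chain condition, and also if and
only if it has nonzero diagonal entries and $T(A)$ is interwoven for $A$.
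\end{theor}
{\em Proof.} By Lemma \ref{graph}, we have to show that $A$ has a scaling
vector if and only if it has a height vector.

Let $x$ be a scaling vector. For $i\in T(A)$ we have $|a_{ii}|=r_i(A)$, so
(\ref{scal}) reads
\begin{equation}\label{nec}
\sum_{j\neq i}|a_{ij}|(x_i-x_j)>0.
\end{equation}
Some term of this sum is positive. Hence $x$ is a height vector.

Conversely, let $h$ be a height vector. For $\lambda>1$ put
$x_i:=1-\lambda^{-h_i}>0$. The left side of (\ref{scal}), multiplied by
$\lambda^{h_i}$, is then
\begin{equation}\label{suf}
\Big(|a_{ii}|-r_i(A)\Big)\lambda^{h_i}
+\sum_{j\neq i}|a_{ij}|\lambda^{h_i-h_j}-|a_{ii}|.
\end{equation}
All terms other than the constant $-|a_{ii}|$ are nonnegative, and one of
them tends to $+\infty$ with $\lambda$: the first term if $i\notin T(A)$, and
the term of a lower neighbour if $i\in T(A)$. So for large $\lambda$ the
expression (\ref{suf}) is positive in all $n$ rows, and $x$ is a scaling
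vector. $\Box$

\vspace{0.3cm}

The simplified criterion of Huang (\cite[Theorem 7]{mor}), on which the
original proof rests, now comes out as a consequence. Here $A|_{S^2}$ is the
principal submatrix of $A$ on the index set $S$.

\begin{cor}
Let $A$ be a DD matrix with $T(A)\neq\emptyset$. Then $A$ is an H-matrix if
and only if $A|_{T(A)^2}$ is an H-matrix.
\end{cor}
{\em Proof.} A scaling vector for $A$ restricts to one for $A|_{T(A)^2}$,
since dropping terms from the sum in (\ref{scal}) preserves the inequality.
Conversely, take a scaling vector for $A|_{T(A)^2}$ and extend it by zeros to
a vector $x\in\mathbb{R}^n$. Then (\ref{nec}) holds for every $i\in T(A)$, so
$h_i:=1+x_i$ defines a height vector for $A$. By Lemma \ref{graph} and
Theorem \ref{main}, $A$ is an H-matrix. $\Box$

\end{document}
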